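# Reconstructing Weighted Sparse Random Graphs from an Outlying Top Eigenpair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a sparse random graph is encoded in its top eigenpair. We consider uniformly random graphs on $N$ nodes with prescribed degrees between $3$ and $\Delta$, and i.i.d. bond weights from a finite set of positive numbers. We assume that the degrees or the weights fluctuate, and that the largest eigenvalue stays a fixed distance above the spectral radius of the $\Delta$-regular tree with maximal weights. We prove that, with high probability, the top eigenpair known to accuracy $N^{-\nu}$, for any $\nu>\Delta+1$, determines every edge and every weight in polynomial time. No method succeeds if $\nu$ is less than half the mean degree. The proof rests on anti-concentration bounds for the eigenvalue and the eigenvector's components that hold at all polynomially small scales.

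## 1. Introduction

The top eigenpair of a network is widely used as a summary of its structure. In particular, the components of the top eigenvector are a standard measure of the centrality of the nodes [1]. One expects such a summary to discard most of the network, and for unweighted regular graphs it discards everything but the degree.

For sparse random graphs, the statistics of the top eigenpair were studied with the cavity method by Kabashima, Takahashi and Watanabe [2]. Biroli, Semerjian and Tarzia [3] used that approach to describe a regime in which the extreme eigenvalue is isolated and its eigenvector is delocalised. Susca, Vivo and Kühn [4] treated general bounded degrees and bond weights. They computed the typical largest eigenvalue and the density of the top eigenvector's components, and split this density into contributions from nodes of each degree.

That splitting shows that a component carries some information about its node. Here we ask how far this goes. If the eigenvalue and the components of a single instance are observed at finer resolution, *do they reveal who is linked to whom?* We show that they do, for bounded degrees at least three and finitely many positive weights, provided that degrees or weights fluctuate and the largest eigenvalue is an outlier. A number of digits of order $\log N$ per component is sufficient and necessary.

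The closest results known to us use much more spectral information. Liu and Siemons [5], building on O'Rourke and Touri [6], showed that almost every dense graph is determined by its walk matrix, which for these graphs is equivalent to all $N$ eigenpairs. The number of eigenpairs that can be dropped from the spectral decomposition before rounding it was studied numerically in [7]. If the characteristic polynomial of an integer symmetric matrix is irreducible, one *exact* eigenpair determines the others by Galois conjugation. Irreducibility was proved for dense random sign matrices under the extended Riemann hypothesis [8], but we know of no such result for bounded degrees, and the argument does not apply to $O(\log N)$ digits.

Our task is to exclude about $N^{\Delta+1}$ accidental linear relations among the components. Central limit theorems for the top eigenpair, available for diverging degrees [9], do not reach such small probabilities or scales. We use edge switchings to expose independent random bits, as in the local resampling of Bauerschmidt, Huang and Yau [10]. We then bound a characteristic function by decoupling, following Berkowitz's work on clique counts [11], which builds on [12]. The new ingredient is to arrange the switchings in series, so that a signal crosses a chain only when all its switches are on. The length of the chain then selects the scale that is probed.

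Section 2 defines the ensemble and states the results. Section 3 describes typical instances, and Section 4 proves the anti-concentration bounds. These are applied to linear relations in Section 5 and to reconstruction in Section 6. Section 7 lists open questions. Appendices A and B contain the proofs of two lemmas.

## 2. Formulation of the problem

Fix $\Delta\ge3$ and a finite set $\mathcal K\subset(0,\infty)$ with largest element $\zeta$. For each $N$, take degrees $3\le k_i\le\Delta$ with even sum, whose empirical distribution converges to $p(k)$. Draw a uniformly random simple graph with these degrees. Give its edges i.i.d. weights from a fixed law with support $\mathcal K$, and let $J$ be the weighted adjacency matrix. Its top eigenpair is
$$Jv=\lambda_1v,\qquad v\ge0,\qquad |v|^2=N .$$

We write "w.h.p." for "with probability tending to one". Let $\Lambda=2\zeta\sqrt{\Delta-1}$, the spectral radius of the $\Delta$-regular tree with weights $\zeta$. We assume throughout:

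- **(H1)** Either $p$ is not concentrated on one degree, or $|\mathcal K|\ge2$.
- **(H2)** There is $\gamma>0$ such that $\lambda_1\ge\Lambda+\gamma$ w.h.p.

The trial vector $(k_i)$ shows that (H2) holds if $\langle K\rangle\langle k^2\rangle/\langle k\rangle>\Lambda$, where $\langle K\rangle$ is the mean weight. Examples are unweighted graphs with $p$ uniform on $\{3,4\}$ or on $\{3,\dots,16\}$, and $6$-regular graphs with equally likely weights $1$ and $2$.

A *candidate row* is a vector $\kappa\in\mathbb R^N$ with at most $\Delta$ nonzero entries, all in $\mathcal K$.

**Theorem 1.** *Assume (H1) and (H2).*

*(i) Let $\nu>\Delta+1$. W.h.p., for every $i$, the $i$th row of $J$ is the only candidate row with*
$$|(\kappa,v)-\lambda_1v_i|\le N^{-\nu}.$$
*Moreover, $J$ can w.h.p. be computed in time $N^{\Delta+1+o(1)}$ from $\lambda_1,v_1,\dots,v_N$, each known to within $N^{-\nu}$.*

*(ii) Let $0<\nu<\langle k\rangle/2$, and round these numbers to multiples of $N^{-\nu}$. Any function of the rounded data equals $J$ with probability tending to zero.*

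For a finite set $\mathcal L\subset\mathbb R$, an *$(s,\mathcal L)$-vector* is a nonzero vector with at most $s$ nonzero entries, all in $\mathcal L$.

**Theorem 2.** *Assume (H1) and (H2), and fix $s$, $\mathcal L$ and $\epsilon>0$. W.h.p., every $(s,\mathcal L)$-vector $\ell$ satisfies $|(\ell,v)|\ge N^{-s-\epsilon}$. In particular, $|v_i-v_j|\ge N^{-2-\epsilon}$ for all $i\ne j$.*

Call a nonzero vector $\ell$ *reducible* if
$$\ell=(z-J)f,\qquad z\ge\Lambda+\gamma,\qquad|\operatorname{supp}f|<|\operatorname{supp}\ell| \tag{1}$$
for some $z$ and $f$. In that case $(\ell,v)=(z-\lambda_1)(f,v)$. The coordinate vectors $e_i$ are always irreducible.

**Theorem 3.** *Assume (H1) and (H2). There are events $\mathcal T_N$ with $\mathbb P(\mathcal T_N)\to1$ and the following property. Fix $A,\epsilon>0$, $s$ and $\mathcal L$. For large $N$, all $x\in\mathbb R$, all $\delta\ge N^{-A}$ and all $(s,\mathcal L)$-vectors $\ell$,*
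$$\mathbb P\big(\mathcal T_N,\ |\lambda_1-x|\le\delta\big)\le N^{1+\epsilon}\delta, \tag{2}$$
$$\mathbb P\big(\mathcal T_N,\ \ell\text{ irreducible},\ |(\ell,v)-x|\le\delta\big)\le N^{\epsilon}\delta. \tag{3}$$
*The bound (3) also holds conditionally on the value of any one row of $J$.*

Below, $N$ is large, and $c,C$ are positive constants that may depend on all fixed parameters. We write $J_Y$ for the restriction of $J$ to a set of nodes $Y$. Balls are induced subgraphs.

## 3. Typical instances

### 3.1. Top eigenpair and reduced resolvent

Put $R_0=\lfloor\frac1{10}\log_\Delta N\rfloor$ and $\beta=\min\mathcal K/(2\Delta\zeta)$. The following lemma defines $\mathcal T_N$ and is proved in Appendix A.

**Lemma 1.** *There are constants $\epsilon_0\in(0,\frac1{100})$ and $\theta\in(\frac12,1)$, with $\theta\ge\Lambda/(\Lambda+\gamma/2)$, and events $\mathcal T_N$ of probability $1-o(1)$ on which the following hold.*

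*(i) Every ball of radius $R_0$ contains at most one cycle, and $\|J_Y\|\le\Lambda+\gamma/4$ for $|Y|\le cN$. Also $\lambda_1\ge\Lambda+\gamma$ and $\|v\|_\infty\le N^{o(1)}$.*

*(ii) There are a number $h$ and a set $\mathcal D$ of at least $cN$ directed edges of equal weight, such that $v_{x'}\le h$ and $h+c\le v_x\le C$ for all $(x,x')\in\mathcal D$.*

*(iii) Let $H$ be obtained from $J$ by deleting at most $N^{\epsilon_0}$ edges. Let $(\lambda_0,u)$ be its top eigenpair, with $u\ge0$ and $|u|^2=N$. Then $0\le\lambda_1-\lambda_0\le N^{-\epsilon_0}$, $u\le2v+1$ entrywise, and*
$$\|P^n-\Pi\|\le\theta^n,\qquad\text{where}\quad P=\frac{H+\Delta\zeta}{\lambda_0+\Delta\zeta},\quad\Pi=\frac{uu^T}N .$$
*Let $G(z)$ equal $(z-H)^{-1}$ on $u^\perp$ and zero on $u$. If $x,x'$ are at distance $d$ in $H$ and $z\ge\lambda_0$, then*
$$|G_{xx'}(z)|\le C\theta^d+N^{-1/2},\qquad G_{xx'}(\lambda_0)\ge c\beta^d-N^{-1/2}. \tag{4}$$

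The reduced resolvent $G(z)$ has the expansion
$$G(z)=\sum_{n\ge0}\frac{(\lambda_0+\Delta\zeta)^n}{(z+\Delta\zeta)^{n+1}}\,(P^n-\Pi),\qquad z\ge\lambda_0. \tag{5}$$
Hence, for any $r$ of order $\log N$, we have entrywise
$$G(z)=\sum_{n\le r}\frac{(H+\Delta\zeta)^n}{(z+\Delta\zeta)^{n+1}}+o(1). \tag{6}$$
We write $G=G(\lambda_0)$, and use a superscript $J$ when $H=J$.

### 3.2. Reducible and irreducible vectors

Let $R\to\infty$ with $5R\le R_0$, and let $S$ be a set of nodes. A directed edge $(y,o)$ is *clean* if the non-backtracking walks of at most $3R$ steps that continue it have distinct endpoints, none in $S\cup\{y\}$. These endpoints form a tree rooted at $o$. *Depth* will refer to this tree.

**Lemma 2.** *Fix $s$ and $\mathcal L$. On $\mathcal T_N$ the following hold.*

*(i) Let $f\neq0$ have support $Y$ with $|Y|\le s$, and let $z\ge\Lambda+\gamma$. Then $(z-J)f$ has more than $|Y|$ nonzero entries, and $Y$ has at least two neighbours outside $Y$.*

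*(ii) There is a finite set $\mathcal L'$, independent of $N$ and $J$, that contains $z$ and the entries of $f$ whenever an $(s,\mathcal L)$-vector satisfies (1).*

*(iii) Let $\ell$ be an irreducible $(s,\mathcal L)$-vector supported in $S$, with $|S|\le s+1$. There is a clean edge $(y,o)$ with $|(G^J\ell)_y|\ge c$, where $y$ is within a constant distance $C_0$ of $S$.*

*Proof.* (i) Let $n_1$ outside nodes have exactly one neighbour in $Y$, and let $n_2$ have more. Let $m_{\rm in}$ edges lie inside $Y$, and let $m_{\rm out}$ leave it. Each component of the graph formed by these edges has at most one cycle. Therefore
$$m_{\rm in}+m_{\rm out}\le|Y|+n_1+n_2,\qquad2m_{\rm in}+m_{\rm out}\ge3|Y|,\qquad m_{\rm out}\ge n_1+2n_2 .$$
These give $n_1\ge|Y|$, and clearly $n_1\ge3$ if $|Y|=1$. The vector $(z-J)f$ is nonzero at these $n_1$ nodes, whatever $z$ is. It is also nonzero somewhere on $Y$, since $z>\|J_Y\|$.

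(ii) Up to relabelling, there are finitely many possibilities for the *local data*: $\ell$, the set $Y=\operatorname{supp}f$, and the columns of $J$ indexed by $Y$. By the proof of (i), $z-J$ is injective on $\mathbb R^Y$ for every $z$. So $z$ determines $f$, and a solution exists exactly when certain minors, which are polynomials in $z$, vanish. If they all vanished identically, then $\ell=\lim_{z\to\infty}z(z-J)^{-1}\ell$ would be supported in $Y$. This contradicts (1).

(iii) Fix $x\in S$. In the ball of radius $5R$ about $x$, take the smallest connected subgraph containing the ball's nodes of $S$ and its cycle, if there is one. This subgraph has at most $|S|$ leaves, hence at most $|S|$ nodes of degree three or more. The rest of the ball consists of trees hanging from it. Every other node within distance $R$ of $x$ has an edge pointing outwards along such a tree, and that edge is clean. Thus the set $Y$ of nodes within distance $R$ of $S$ that have no clean outgoing edge has size at most $|S|^2$.

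The vector $w=G^J\ell$ is bounded, decays away from $S$ by (4), and satisfies $(\lambda_1-J)w=\ell+o(1)$ entrywise. If the claim failed, then $w$ would tend to zero uniformly outside $Y$ along some sequence of instances. Pass to a subsequence on which the local data are constant, $\lambda_1\to z$ and $w|_Y\to f$. Then $\ell=(z-J)f$. By (i), applied with $|S|^2$ in place of $s$, the vector $\ell$ is reducible, a contradiction. ∎

## 4. Switching derivation

We now prove Theorem 3. We may assume $\epsilon<\epsilon_0$. Let $S$ be the support of $\ell$, together with the index of the conditioned row if there is one. For (2) we take $\ell=e_1$.

We use integers $r<\rho<\rho'<R$, all of order $\log N$, and put $M=\lceil\beta^{-5r}\rceil$. By taking the ratios $\rho/r$, $\rho'/\rho$, $R/\rho'$ and $(\log N)/R$ large, we arrange that
$$\theta^\rho\le M^{-6},\quad\theta^{\rho'}\le\beta^{2\rho},\quad\Delta^{\rho'}2^{-R}\le M^{-3},\quad\beta^{-R}\le N^{\epsilon/2},\quad5R\le R_0. \tag{7}$$
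We then fix an even constant $L\ge6$ with $\theta^{r(L-2)}\le N^{-A-1}$.

### 4.1. Chains of switches

Given $J$, choose a *root edge* $(y,o)$ uniformly among the directed edges whose tail is within distance $C_0$ of $S$. Then sample $M$ independent *chains*. Each starts with $\rho$ steps of the non-backtracking random walk continuing $(y,o)$. This *entry path* ends at a node $a_1$. For $j=1,\dots,L$:

1. Take one more step of the walk, from $a_j$. Independently draw a uniform directed edge of the graph, with tail $a'_j$. These two edges form *switch* $j$.
2. Draw a fair bit $\xi_j$. Name the two heads so that the edges are $(a_j,b_j),(a'_j,b'_j)$ if $\xi_j=0$, and $(a_j,b'_j),(a'_j,b_j)$ if $\xi_j=1$.
3. If $j<L$, continue the walk for $r$ steps from the edge with head $b'_j$. This path is *link* $j+1$, and it ends at $a_{j+1}$.

We add an index $\alpha$ to specify the chain. The nodes $a_j,b_j,a'_j,b'_j$ are *ports*, and $a_1$ is the *entry port*. Let $X$ be the set of all ports, and let $H$ be $J$ with all switch edges deleted. By (7), $|X|\le4LM\le N^{\epsilon_0}$.

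A chain is *live* if all its sampled bits are zero and, for every even $j$, both $(a_j,b_j)$ and $(b'_j,a'_j)$ belong to $\mathcal D$. The next lemma is proved in Appendix B.

**Lemma 3.** *Given $J\in\mathcal T_N$ and a clean root edge, the following hold with probability $1-o(1)$.*

*(i) All ports are distinct, and all entry paths and links lie in $H$. Any two entry paths separate within $\rho/2$ steps.*

*(ii) The ball of radius $r$ in $J$ about any port is a tree disjoint from $S$.*

*(iii) In $H$, the two ends of a link are at distance $r$, and two entry ports are at distance at least $\rho$. All other pairs of ports are at distance more than $\rho'$. Ports other than entry ports are at distance more than $\rho'$ from $S$.*

*(iv) At least $cM$ chains are live.*

Call an outcome *successful* if $J\in\mathcal T_N$, the root edge is as in Lemma 2(iii), and the conclusions of Lemma 3 hold. Fix such an outcome until Section 4.5.

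For any $\xi\in\{0,1\}^{ML}$, reconnect the ports as in step 2, letting each weight stay with its tail $a_j$ or $a'_j$. This gives a simple weighted graph $J_\xi=H+W_\xi$ with the prescribed degrees. The $2^{ML}$ outcomes obtained in this way, with the same root edge, entry paths, links and ports, form a *cube*.

### 4.2. Single cube: the resolvent on the ports

Put $w=G\ell$, $\phi_\alpha=|w_{a_{\alpha1}}|$ and $\eta=C\theta^\rho$, with $C$ large.

**Lemma 4.**

*(i) For $x\in X$ and $z\ge\lambda_0$, we have $G_{xx}\ge c$ and $\zeta|G_{xx}(z)|\le3/4$.*

*(ii) If $x,x'$ are the ends of a link, then $c\beta^r\le G_{xx'}\le C\theta^r$.*

*(iii) We have $c\beta^\rho\le\phi_\alpha\le C$, and $|w_x|\le\eta\phi_\alpha$ at every non-entry port $x$ of chain $\alpha$.*

*(iv) Let $x\ne x'$ be ports of chains $\alpha,\alpha'$, possibly equal, and not the two ends of a link. Then $\phi_\alpha|G_{xx'}|\le\eta\phi_{\alpha'}$. By symmetry, $|G_{xx'}|\le\eta$.*

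*Proof.* Part (ii) and the lower bound in (i) follow from (4). A port has at most $\Delta-1$ neighbours in $H$. By (6) and Lemma 3(ii), $|G_{xx}(z)|$ is bounded, up to $o(1)$, by the resolvent at the root of the $(\Delta-1)$-ary tree with weights $\zeta$. For $z\ge\Lambda$ this is at most $1/(\zeta\sqrt{\Delta-1})$, which proves (i).

Let $U$ be the set of nodes of depth less than $3R$, and put $\Gamma=(\lambda_0-H_U)^{-1}$. Since $H_U$ is a forest, $\|H_U\|\le\Lambda$. The Neumann series gives $c\beta^d\le\Gamma_{xx'}\le C\theta^d$ for nodes at distance $d$ in $H_U$.

Let $f$ be $\ell$ or a coordinate vector, and restrict $(\lambda_0-H)Gf=f-\Pi f$ to $U$. For $x$ of depth at most $R$, this yields
$$(Gf)_x=(\Gamma f|_U)_x+J_{yo}(Gf)_y\,\Gamma_{xo}+O(\theta^R). \tag{8}$$
Indeed, the remaining source terms are a vector of bounded Euclidean norm at depth $3R-1$, and $\Pi f$, of norm at most $N^{-1/2+o(1)}$.

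By (6) and Lemma 3(ii), $w_y=(G^J\ell)_y+o(1)$, so $|w_y|\ge c$. Let $x,x'$ be the entry ports of chains $\alpha\ne\alpha'$. Taking $f=\ell$, $e_y$ and $e_{x'}$ in (8), and using $\theta^R\le\beta^{2\rho}$, we find in turn
$$c\Gamma_{xo}\le\phi_\alpha\le C\Gamma_{xo},\qquad|G_{x'y}|\le C\Gamma_{x'o},\qquad|G_{xx'}|\le\Gamma_{xx'}+C\Gamma_{xo}\Gamma_{x'o}.$$
On a tree, $\Gamma_{ij}=\Gamma_{im}\Gamma_{mj}/\Gamma_{mm}$ whenever $m$ lies on the path from $i$ to $j$. Let $m$ be the node where the two entry paths separate. Then
$$\Gamma_{xo}\Gamma_{xx'}=\Gamma_{x'o}\,\Gamma_{xm}^2/\Gamma_{mm}\le C\theta^\rho\,\Gamma_{x'o}.$$
This proves the bounds on $\phi_\alpha$, and (iv) for two entry ports. In all other cases of (iii) and (iv), Lemma 3(iii) and (4) bound $|w_x|$ or $|G_{xx'}|$ by $C\theta^{\rho'}\le C\theta^\rho\beta^\rho$, which suffices. ∎

We can now write exact equations for the top eigenpair of $J_\xi$. Abbreviate $W=W_\xi$, regarded as a matrix on $X$. For $z\ge\lambda_0$, the off-diagonal part of $G_X(z)$ has absolute row sums at most $C(\theta^r+M\theta^\rho)\le N^{-c}$. Hence $\|G_X(z)W\|\le4/5$, and we may define
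$$\Theta(z)=W\big(1-G_X(z)W\big)^{-1}.$$

The top eigenvalue of $J_\xi$ is $z=\lambda_0+\mu$ with $\mu\ge0$. Any corresponding eigenvector satisfies $\tilde v=\Pi\tilde v+G(z)W\tilde v$. This forces $\Pi\tilde v\ne0$, so we may take $\Pi\tilde v=u$. The normalised eigenvector $v^\xi$ is therefore given by
$$N\mu=(u,\Theta(z)u),\qquad v^\xi=\frac{u+\omega}{\sqrt{1+|\omega|^2/N}},\qquad\omega=G(z)\Theta(z)u. \tag{9}$$
In particular $\mu\le C|X|\,\|u\|_\infty^2/N\le N^{-1/2}$.

Split $G_X=D+G'$ into diagonal and off-diagonal parts, and put $T=W(1-DW)^{-1}$. Then
$$\Theta(\lambda_0)=\sum_{n\ge0}T(G'T)^n. \tag{10}$$
The matrix $T$ has one block for each edge $\{x,x'\}$ of $W$. If the edge has weight $K$, the block is
$$\frac{K}{1-K^2G_{xx}G_{x'x'}}\begin{pmatrix}KG_{x'x'}&1\\1&KG_{xx}\end{pmatrix}. \tag{11}$$
So on each switch $T$ depends only on that switch's bit. Moreover,
$$T_{a_jb'_j}=\xi_j\tau_j,\qquad c\le\tau_j\le C .$$

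Let $\sigma_j$ and $\sigma'_j$ be the increments of $(Tu)_{a_j}$ and $(Tu)_{b'_j}$ when $\xi_j$ goes from $0$ to $1$. We claim that
$$c\le\sigma_j,\sigma'_j\le C\qquad\text{for even }j\text{ in a live chain.} \tag{12}$$
For the originally sampled $J$, the equation $\tilde v=u+G(z)W\tilde v$ gives $u=v-DWv+o(1)$ on $X$. In a live chain the sampled bit is zero, and for even $j$ both edges have the same weight $K$. Substituting in (11) and dropping $j$, we obtain
$$\sigma=\tau\big[(v_{b'}-v_b)+KG_{b'b'}(v_a-v_{a'})\big]+o(1),$$
$$\sigma'=\tau\big[(v_a-v_{a'})+KG_{aa}(v_{b'}-v_b)\big]+o(1).$$
Both differences lie in $[c,C]$ by the definition of $\mathcal D$. This proves (12).

### 4.3. Single cube: expansion in the bits

Let $g_{\alpha j}$ be the entry of $G$ between the ends of link $j$ in chain $\alpha$. By Lemma 4 and the pigeonhole principle, there are numbers $\phi,g_2,\dots,g_L$ and at least $cM/(\log N)^L$ live chains with
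$$\phi\le\phi_\alpha<2\phi,\qquad g_j\le g_{\alpha j}<2g_j\quad(2\le j\le L).$$
Call these chains *active*. For even $q$ with $4\le q\le L$, we treat two cases together.

- **Eigenvector:** $F=(\ell,v^\xi)$, $I=\{1,\dots,q\}$ and $\pi_q=\phi\,g_2\cdots g_q$.
- **Eigenvalue:** $F=N\lambda_1(J_\xi)$, $I=\{2,\dots,q\}$ and $\pi_q=g_3\cdots g_q$.

For $j\in I$, *column* $j$ consists of the bits $\xi_{\alpha j}$ with $\alpha$ active. Freeze all other bits at arbitrary values, and write $F$ as a multilinear polynomial in the remaining ones. A monomial is *full* if it contains a bit from every column.

**Lemma 5.** *For each active $\alpha$, the coefficient $F_\alpha$ of $\prod_{j\in I}\xi_{\alpha j}$ satisfies $c\pi_q\le|F_\alpha|\le C\pi_q$. The absolute values of the coefficients of all other full monomials sum to $o(\pi_q)$.*

*Proof.* Give a monomial the weight $\prod g_j^{-1}$, the product being over the columns $j>\min I$ that it meets. Let $\|\cdot\|_*$ be the weighted sum of the absolute values of the coefficients. Since $g_j\le1$ and $\xi^2=\xi$, this norm is submultiplicative and dominates the supremum norm. A full monomial has weight $\phi/\pi_q$ in the eigenvector case and $1/\pi_q$ in the eigenvalue case.

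*Step 1: sums over walks.* Each term in the entrywise expansion of (10) is a *walk*. It makes $n+1$ visits to switches, each contributing an entry of $T$, separated by $n$ steps, each contributing an entry of $G'$. A step either crosses a link or is a *jump*, whose factor we bound by $\eta$. The product of the entries of $T$ is a polynomial in the visited bits, with absolute coefficient sum at most $C^{n+1}$.

We distribute the weight of these monomials along the walk. For each column $j>\min I$ that is visited, choose one such visit, and consider the maximal jump-free stretch containing it. This stretch stays in one active chain and covers an interval of switch indices.

- If $j$ is not the lowest index, the stretch crosses link $j$. We *mark* one such crossing and charge $g_j^{-1}$ to it. Its factor becomes at most $2$.
- Otherwise we charge $g_j^{-1}\le CM$ to the jump that opens the stretch, or to the start of the walk if there is no such jump.

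At most $L$ steps are marked, and nothing is charged twice. Summed over its possible destinations, a jump now costs at most $C|X|M\eta\le CM^{-4}$. Any unmarked step therefore costs at most $C\theta^r$.

Apart from the charge at the start, the walks from a given port thus have total norm at most
$$C\sum_{n\ge0}\sum_{i\le\min(L,n)}\binom niC^i(C\theta^r)^{n-i}\le C. \tag{13}$$
The same sum shows that walks with an unmarked step contribute at most $C\theta^r$, and walks with a jump at most $CM^{-4}$. Including the starting charge, the $\|\cdot\|_*$ row sums of $\Theta(\lambda_0)$ are at most $CM$.

*Step 2: the eigenvalue shift and the normalisation.* Let $\mu$ be any polynomial with $\|\mu\|_*\le N^{-1/2}$. The entries of
$$\delta G=G(\lambda_0+\mu)-G=\sum_{n\ge1}(-\mu)^nG^{n+1}$$
vanish at $\mu=0$ and are $C$-Lipschitz in $\mu$ for $\|\cdot\|_*$. Also
$$\Theta(\lambda_0+\mu)=\Theta(\lambda_0)\big(1-\delta G_X\,\Theta(\lambda_0)\big)^{-1}.$$
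Since $|X|$, $CM$ and $\|u\|_\infty$ are at most $N^{1/100}$, the norm and the Lipschitz constant of $\mu\mapsto(u,\Theta(\lambda_0+\mu)u)/N$ are at most $N^{-9/10}$. This map has a fixed point with $\|\mu\|_*\le N^{-9/10}$.

For each value of the bits, the same Lipschitz bound shows that the scalar equation in (9) has only one solution with $|\mu|\le N^{-1/2}$. So the fixed point is the true shift. Likewise $|\omega|^2=(\Theta(z)u,G(z)^2\Theta(z)u)$ has norm at most $N^{1/10}$. Equation (9) now gives, in $\|\cdot\|_*$,
$$N\lambda_1(J_\xi)=N\lambda_0+(u,\Theta(\lambda_0)u)+O(N^{-1/2}),$$
$$(\ell,v^\xi)=(\ell,u)+(w,\Theta(\lambda_0)u)+O(N^{-1/2}).$$
As $\phi\ge c\beta^\rho\gg N^{-1/2}$, these errors contribute $o(\pi_q)$ in total to the full coefficients.

*Step 3: the eigenvalue.* Walks with a jump have total norm at most $C|X|\,\|u\|_\infty^2M\cdot M^{-4}=o(1)$.

A jump-free walk can produce only one full monomial, that of its own chain. If it does, it carries no starting charge. For each chain, those walks that have an unmarked step contribute at most $C\theta^r\|u\|_\infty^2=o(1)$ in norm. The others run straight from switch $2$ to switch $q$, or in the opposite direction. Hence
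$$F_\alpha=2\,\sigma'_{\alpha2}\,\sigma_{\alpha q}\prod_{j=3}^{q-1}\tau_{\alpha j}\prod_{j=3}^qg_{\alpha j}+o(\pi_q).$$

*Step 4: the eigenvector.* Walks that never visit an active chain are constants. Any other walk starts in some chain $\alpha$ with a factor at most $\phi_\alpha$, and at most $\eta\phi_\alpha$ unless it starts at the entry port. Apply Lemma 4(iv) at each jump until an active chain is reached. This bounds each of these jumps by $\eta$ and replaces $\phi_\alpha$ by at most $2\phi$.

Walks that jump, or that start at a non-entry port, therefore have total norm at most
$$C\phi\,|X|\,\|u\|_\infty M(M^{-4}+\eta)=o(\phi).$$
The remaining walks start at an active entry port and stay in that chain. As in Step 3, only the straight walks matter, and
$$F_\alpha=w_{a_{\alpha1}}\,\sigma_{\alpha q}\prod_{j=1}^{q-1}\tau_{\alpha j}\prod_{j=2}^qg_{\alpha j}+o(\pi_q).$$
In both cases (12) completes the proof. ∎

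### 4.4. Characteristic function

The next lemma is a version of the decoupling argument of [11].

**Lemma 6.** *Let $\Phi$ be a real multilinear polynomial in independent fair bits $\xi_{\alpha j}$, arranged in columns $j=1,\dots,n$. Suppose that the coefficients $\Phi_\alpha$ of $\prod_j\xi_{\alpha j}$ satisfy $|\Phi_\alpha|\le1$, and that the other full coefficients have absolute sum at most $1$. Then*
$$|\mathbb E\,e^{\mathrm i\Phi}|^{2^{n-1}}\le\exp\Big(1-\frac{2^{1-n}}9\sum_\alpha\Phi_\alpha^2\Big).$$

*Proof.* Take independent copies $\xi'$ of the first $n-1$ columns. Let $\Psi$ be the alternating sum of $\Phi$ over the $2^{n-1}$ ways of choosing one copy of each. Applying the Cauchy–Schwarz inequality $n-1$ times bounds the left side by $\mathbb E\,e^{\mathrm i\Psi}$.

Condition on both copies of these columns. In each monomial, the factor coming from a column $j<n$ is replaced by a number in $\{0,\pm1\}$, which is zero if the monomial misses that column. Hence
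$$\Psi=\text{const}+\sum_\alpha\chi_\alpha\Phi_\alpha\xi_{\alpha n}+\mathcal E,\qquad\chi_\alpha=\prod_{j<n}(\xi_{\alpha j}-\xi'_{\alpha j}),$$
where $\mathcal E$ has absolute coefficient sum at most $1$. The corresponding sum for $e^{\mathrm i\mathcal E}$ is at most $e$.

For a fair bit and $|t|\le1$, we have $|\mathbb E\,\xi e^{\mathrm it\xi}|=\frac12\le\cos(t/2)=|\mathbb E\,e^{\mathrm it\xi}|$. Expanding $e^{\mathrm i\mathcal E}$ into monomials therefore bounds the conditional expectation of $e^{\mathrm i\Psi}$, in modulus, by $e\prod_\alpha\cos(\chi_\alpha\Phi_\alpha/2)$. The $\chi_\alpha$ are independent, and each is nonzero with probability $2^{1-n}$. Averaging over them and using $\cos(t/2)\le1-t^2/9$ gives the claim. ∎

Let $N^{\epsilon/2}\le|t|\le N^A$. By (7) and the choice of $L$, we have $|t|\pi_4\ge1$ and $|t|\pi_L\le C/N$. Take the least even $q\ge4$ with $|t|\pi_q\le1/\log N$. Then $|t|\pi_q\ge c\beta^{2r}/\log N$. By Lemma 5, Lemma 6 applies to $\Phi=tF$, and
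$$\sum_\alpha\Phi_\alpha^2\ge\frac{cM\beta^{4r}}{(\log N)^{L+2}}\ge N^c .$$
Averaging over the frozen bits, we obtain $|\mathbb E_\xi\,e^{\mathrm itF}|\le e^{-N^c}$ for uniform $\xi$. Esseen's inequality [13] then gives, for $\delta\ge N^{-A}$,
$$\mathbb P_\xi(|F-x|\le\delta)\le C\delta\int_{-1/\delta}^{1/\delta}|\mathbb E_\xi\,e^{\mathrm itF}|\,\mathrm dt\le CN^{\epsilon/2}\delta. \tag{14}$$

### 4.5. Ensemble average

All outcomes in a cube are equally likely under the joint law of $J$ and the chains. To see this, note the following.

- The graphs $J_\xi$ have the same degrees and the same multiset of weights.
- They agree near $S$, so they share the conditioned row and the possible root edges.
- A step from a node $x$ has probability $1/(k_x-1)$, and the nodes from which steps are taken do not depend on $\xi$.
- The uniform edges and the bits contribute constant factors.

An outcome determines its cube, so distinct cubes are disjoint. Every successful outcome lies in a cube on which (14) holds. Summing over these cubes,
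$$\mathbb P(\text{success},\ |F-x|\le\delta)\le CN^{\epsilon/2}\delta .$$
By Lemmas 2(iii) and 3, success has probability at least $c$, given any $J\in\mathcal T_N$ for which $\ell$ is irreducible. This proves (3) and its conditional version. Taking $F=N\lambda_1$, with $Nx$ and $N\delta$ in place of $x$ and $\delta$, proves (2). ∎

## 5. Application: linear relations among the components

We prove Theorem 2 by induction on $s$, for all $\mathcal L$ and $\epsilon$. There are $O(N^s)$ vectors to consider. By (3), applied with $\epsilon/2$, and a union bound, w.h.p. all irreducible ones satisfy $|(\ell,v)|\ge N^{-s-\epsilon}$. This settles $s=1$.

If $\ell$ is reducible, Lemma 2(ii) gives
$$(\ell,v)=(z-\lambda_1)(f,v), \tag{15}$$
where $z\in\mathcal L'$ and $f$ is an $(s-1,\mathcal L')$-vector. By (2), w.h.p. $|z-\lambda_1|\ge N^{-1-\epsilon/2}$ for all $z\in\mathcal L'$. By induction, w.h.p. $|(f,v)|\ge N^{-(s-1)-\epsilon/2}$ for all such $f$. Multiplying these bounds completes the proof. ∎

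## 6. Reconstruction algorithm

Given approximations $\hat\lambda$ and $\hat v$ of the top eigenpair, the algorithm treats each node $i$ separately.

1. List the $O(N^\Delta)$ candidate rows $\kappa$.
2. Compute the residual $|(\kappa,\hat v)-\hat\lambda\hat v_i|$ of each.
3. Return as row $i$ the candidate with the smallest residual.

*Proof of Theorem 1(i).* Write $\nu=\Delta+1+2\epsilon$. For a wrong candidate, the exact residual is $|(\ell,v)|$, where $\ell=\kappa-Je_i$ is a $(2\Delta,\mathcal L)$-vector for a fixed finite set $\mathcal L$. Apply (3) conditionally on row $i$, and sum over the $O(N^{\Delta+1})$ pairs $(i,\kappa)$. W.h.p., every irreducible $\ell$ of this form has $|(\ell,v)|>N^{-\nu}$.

Now suppose that $\ell=(z-J)f$ is reducible. We claim that $|\operatorname{supp}f|\le\Delta$. This is clear if $f=e_i$. Otherwise let $\psi=f-e_i$ have support $Y$. Then
$$(z-J)\psi=\kappa-ze_i ,$$
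so $|Y|\le\Delta$ by Lemma 2(i). If $i\notin Y$, then $\psi|_Y=(z-J_Y)^{-1}\kappa|_Y\ge0$. This makes $\kappa-ze_i$ negative at every outside neighbour of $Y$. There are at least two of these, which is impossible. Hence $i\in Y$ and $\operatorname{supp}f\subset Y$, proving the claim.

By (15), Lemma 2(ii), (2) and Theorem 2, w.h.p. all these reducible vectors satisfy
$$|(\ell,v)|\ge N^{-1-\epsilon/2}N^{-\Delta-\epsilon/2}>N^{-\nu}.$$
This proves uniqueness.

For the algorithm, apply uniqueness with some $\nu'\in(\Delta+1,\nu)$. The input errors change each residual by at most $C\|v\|_\infty N^{-\nu}=o(N^{-\nu'})$. So the true row is the minimiser. ∎

*Proof of Theorem 1(ii).* The cubes of side $N^{-\nu}$ centred at the possible rounded vectors have disjoint interiors. They lie in a ball of radius $2\sqrt N$, whose volume is at most $C^N$. The data thus take at most $(CN^\nu)^{N+1}$ values, and any function of them is correct on at most that many matrices.

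The number of simple graphs with the given degrees is at least [14]
$$c\,\frac{(\sum_ik_i-1)!!}{\prod_ik_i!}=N^{(\langle k\rangle/2+o(1))N}.$$
So the probability of success is at most $N^{(\nu-\langle k\rangle/2+o(1))N}$, which tends to zero. ∎

We add three remarks.

- The algorithm does not use the labels of the nodes. Under the hypotheses of Theorem 1(i), $\lambda_1$ and the *histogram* of the components, with bins of width $N^{-\nu}$, therefore determine the graph up to isomorphism w.h.p.
- For unweighted graphs, $\lambda_1=\sum_ik_iv_i/\sum_iv_i$. If the degrees are known, the eigenvector alone suffices.
- Without (H1) the result fails, as unweighted regular graphs show. Uniqueness also fails for weights with a density on an interval, since $Jv=\lambda_1v$ imposes only $N$ linear conditions on at least $3N/2$ weights.

## 7. Conclusions

In the description of [4], the largest eigenvalue and the density of components depend only on the degree and weight distributions. We have shown that, at polynomially fine resolution, the same two objects determine the instance. This holds for degrees between $3$ and $\Delta$ and finitely many positive weights, under (H1) and (H2).

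Three questions remain open. The first is the critical accuracy exponent, which we have placed between $\langle k\rangle/2$ and $\Delta+1$. The second concerns degrees below three, which occur in the truncated Poisson ensemble of [4]. There, small components are invisible to $v$ and twin leaves create exact ties, so the statement itself must change. The third is whether reconstruction remains possible when (H2) fails, since our proof uses both the spectral gap and the delocalisation of $v$.

## Appendix A. Spectral gap and delocalisation

We prove Lemma 1. In the configuration model the half-edges are paired uniformly. The result is simple with probability bounded below, and is then uniform [14]. So properties that hold w.h.p. there also hold w.h.p. in our ensemble. Besides (H2), we use the following four.

**(a)** Every ball of radius $R_0$ has at most one cycle. Indeed, exploring a ball reveals $O(N^{1/10})$ edges, each closing a cycle with probability $O(N^{-9/10})$. Two cycles thus have probability $O(N^{-8/5})$.

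**(b)** For any fixed $\epsilon'>0$, every set $Y$ with $|Y|\le cN$ spans at most $(1+\epsilon')|Y|$ edges. Indeed, the expected number of violating sets of size $n$ is at most $[C(n/N)^{\epsilon'}]^n$.

**(c)** At least $c\min(|Y|,N-|Y|)$ edges leave every set $Y$. This holds because the degrees are bounded and at least three [15, Lemma 5.3]. It follows that all but an arbitrarily small fraction of the nodes are within bounded distance of any set of linear size.

**(d)** The strengths $\sum_jJ_{ij}$ take each of two fixed distinct values on at least $cN$ nodes. This follows from (H1).

*Small sets.* We use the orientation bound of Hayes [16]. By (b) and Hall's theorem, the edges inside a small set $Y$ can be oriented fractionally with out-degrees at most $1+\epsilon'$. On an edge oriented from $x$ to $x'$, use $2|f_xf_{x'}|\le tf_x^2+f_{x'}^2/t$ with $t=\sqrt{\Delta-1}$. Summing gives $\|J_Y\|\le\Lambda+\epsilon'\zeta t$, which is at most $\Lambda+\gamma/4$ for small $\epsilon'$.

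The entries below $c/\sqrt N$ of a nonnegative vector have Euclidean norm at most $c$. Therefore:

**(∗)** A unit vector $f\ge0$ with $(f,Jf)\ge\Lambda+\gamma/2$ has at least $cN$ entries above $c/\sqrt N$.

If $B$ is the ball of radius $R_0$ about $x$, then
$$\lambda_1^{R_0}v_x=(J_B^{R_0}v)_x\le(\Lambda+\gamma/4)^{R_0}\sqrt N .$$
Hence $\|v\|_\infty^2\le N^{1-3\epsilon_0}$ for some small $\epsilon_0>0$. Using $v$ as a trial vector for $H$ gives $\lambda_1-\lambda_0\le N^{-\epsilon_0}$.

*The gap.* Suppose that $H$ has an eigenvector $\psi\perp u$ with eigenvalue $\lambda_0-g$, where $g\ge0$ is small. If $\psi$ changes sign, normalise its positive and negative parts. Otherwise normalise $|\psi|$ and $u$. Either way we obtain unit vectors $f_1,f_2\ge0$ with disjoint supports and $(f_i,Hf_i)\ge\lambda_0-g$.

Then $|(\lambda_0-H)f_2|\le C\sqrt g$, so $(f_1,H^nf_2)=O(\sqrt g)$ for bounded $n$. On the other hand, by (∗) and (c), at least $cN$ large entries of $f_1$ are within bounded distance of a large entry of $f_2$. This remains true after deleting $o(N)$ edges. Hence $(f_1,H^nf_2)\ge c$ for some bounded $n$, and so $g\ge c$. Since $P$ is positive semidefinite, $\|P^n-\Pi\|\le\theta^n$ for some constant $\theta<1$, which we may increase as required.

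*Domination and the resolvent.* Entrywise,
$$(\lambda_0+\Delta\zeta)^nu\le(J+\Delta\zeta)^nu\le(\lambda_1+\Delta\zeta)^n\big(v+\theta^n\sqrt N\big).$$
Taking $n$ to be a large multiple of $\log N$ gives $u\le2v+1$.

In (5), the entry $(P^n-\Pi)_{xx'}$ is at least $-\min(\theta^n,\|u\|_\infty^2/N)$, and it is nonpositive for $n<d$. Also $P^d_{xx'}\ge\beta^d$. This proves (4) with error $C\|u\|_\infty^2(\log N)/N$ in place of $N^{-1/2}$. This error is already $o(1)$, and the next step makes it smaller than $N^{-1/2}$.

*Delocalisation.* Fix $0<\epsilon<\epsilon_0$, put $n_1=\lceil2/\epsilon\rceil$, and let $n$ be a large constant. In the configuration model, let $B$ be the ball of radius $n$ about a node $i$. Form $H$ by deleting all edges touching $B$, together with $\lceil N^\epsilon\rceil$ other edges chosen uniformly.

Call a freed half-edge outside $B$ *heavy* if $u>3N^\epsilon$ at its node. Let $E_i$ be the event that there are at least $n_1$ heavy half-edges and that all of them were paired into $B$. Condition on $B$, on its internal edges, and on the pairs and weights retained in $H$. The half-edges paired into $B$ then form a uniform subset, of bounded size, of the freed half-edges outside $B$. Hence
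$$\mathbb P(E_i)\le(CN^{-\epsilon})^{n_1}\le CN^{-2}.$$

Now suppose that $J$ is simple, satisfies (H2) and (a)–(d), and has $v_i=\|v\|_\infty>N^{2\epsilon}$. At most $N^{1-2\epsilon}$ nodes have $v>N^\epsilon$. With conditional probability at least $1/2$, the randomly chosen edges avoid them. As $u\le2v+1$, all heavy half-edges were then paired into $B$. We show that $E_i$ must hold in this case.

Suppose instead that fewer than $n_1$ half-edges are heavy. With $W=J-H$, the identity $(\lambda_0-J)u=-Wu$ gives
$$u=\frac{(u,v)}N\,v-G^J(\lambda_0)Wu .$$
Here $u$ vanishes on $B$, and $\|G^J(\lambda_0)-G^J(\lambda_1)\|=o(1)$. The heavy half-edges contribute to $Wu$ fewer than $n_1$ terms, each of size at most $Cv_i$ and located at distance $n$ from $i$. The rest of $Wu$ has norm $O(N^{3\epsilon/2})$. In particular $|Wu|=o(\sqrt N)$, so $(u,v)/N\to1$. Evaluating at $i$, we obtain
$$v_i\le Cn_1\big(\theta^n+o(1)\big)v_i+O(N^{3\epsilon/2}),$$
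with $C$ independent of $n$. For large $n$ this contradicts $v_i>N^{2\epsilon}$.

Such matrices $J$ therefore have total probability at most $2\sum_i\mathbb P(E_i)=o(1)$. Letting $\epsilon$ tend to zero slowly gives $\|v\|_\infty\le N^{o(1)}$ w.h.p. We define $\mathcal T_N$ by this bound, (H2) and (a)–(d).

*The set $\mathcal D$.* Neighbouring components of $v$ have bounded ratio. By (∗), (c) and $|v|^2=N$, all but an arbitrarily small fraction of the nodes therefore satisfy $c\le v_i\le C$. By (d), a positive fraction of the nodes also have strength at distance at least $c$ from $\lambda_1$. Since
$$\Big(\lambda_1-\sum_jJ_{ij}\Big)v_i=\sum_jJ_{ij}(v_j-v_i),$$
each of these nodes has a neighbour with $|v_j-v_i|\ge c$. Orient these edges from the larger component to the smaller. The pigeonhole principle, applied to the weight and to a fine grid of thresholds $h$, gives $\mathcal D$. ∎

## Appendix B. Geometry of the chains

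We prove Lemma 3. Given the bits, the sampled edges form independent non-backtracking walks, which we call *runs*. Of these, $M$ continue the root edge, and the others start from uniform directed edges. There are $O(M\log N)$ sampled edges in total. An edge is *early* if it is among the first $R$ steps of a run from the root edge, and *late* otherwise.

In a graph with at most one cycle, at most two non-backtracking walks of a given length join two given nodes. So, from any starting edge, the walk is at a given directed edge after $R$ steps with probability at most $2^{1-R}$. The uniform law on directed edges is stationary, so a run with a uniform start may be regarded as having begun $R$ steps earlier.

Call a cycle *short* if its length is at most $2R$. Given the position $R$ steps before a late edge, at most one short cycle can come within distance $\rho'$ of that edge. A union bound, of size $O(M^2(\log N)^2\Delta^{\rho'}2^{-R})=o(1)$, shows that w.h.p. every late edge is at distance more than $\rho'$ from:

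- the set $S$ and every short cycle;
- every edge of every other run;
- every edge at least $R$ steps earlier on its own run.

With probability $1-O(M^22^{-\rho/2})=1-o(1)$, any two entry paths also separate within $\rho/2$ steps. Assume all these events.

An early edge lies on no short cycle, because the root edge is clean. Thus no sampled edge lies on a short cycle, and every piece of a run of length at most $2R$ is self-avoiding. Together with the separation properties above, this shows that the ports are distinct and that no switch edge belongs to a link or an entry path. This proves (i). Part (ii) follows from cleanliness for early ports, and from the list above for late ones.

For (iii), the list above leaves two kinds of pairs of ports. In the first, the switch edges lie fewer than $R$ steps apart on one run. The run joins the two ports by a self-avoiding path. Any different path of length at most $\rho'$ between them would put a sampled edge on a short cycle. The path along the run survives in $H$ only if it is a link, so these pairs satisfy (iii).

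In the second kind, both ports are early and belong to different chains. Two entry ports are at distance at least $\rho$, by (i). Any other early port lies in the subtree below the first switch edge of its chain. In $H$, this subtree can be left only through depth $3R$. It contains no node of $S$ and no early port of another chain. This proves (iii).

Finally, condition on all bits of a chain being zero. The edges $(a_j,b_j)$ and $(a'_j,b'_j)$ with $j$ even then belong to distinct runs with uniform starts, so they are independent and uniform. Each chain is therefore live with probability at least $c$, independently of the others. The law of large numbers gives (iv). ∎
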